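\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{obj*}{Objective}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Sfrak}{\mathfrak{S}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Cbf}{\mathbf{C}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\Zbf}{\mathbf{Z}}
\newcommand{\Sigmab}{\boldsymbol{\Sigma}}
\newcommand{\Thetab}{\boldsymbol{\Theta}}
\newcommand{\Fro}{\mathrm{Fro}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spec}{spec}
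\DeclareMathOperator{\RIP}{RIP}

\title{Compressive Recovery of Sparse Precision Matrices:\\
A Short Proof Without Spectral Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a $d\times d$ covariance matrix from $m$ random
rank-one projections, when its inverse is supported on a graph with at most $k$
edges. Vayer, Lasalle, Gribonval and Gon\c{c}alves proved that a restricted
isometry property holds for $m\geq C(d+2k)\log d$, where $C$ depends on a bound
on the condition number. We give a short, self-contained proof of their theorem.
It replaces the geometric study of matrix inversion by a count of monomials in
Cramer's formula, and uses no covering number. Since this count does not involve
eigenvalues, the proof also removes the assumption on the spectrum.
\end{abstract}

\section{Introduction}

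In fields such as genomics and neuroscience, the dependencies between $d$
variables are commonly summarized by a graph. For a centered Gaussian vector with
covariance $\Sigmab$, this graph is the support of the \emph{precision matrix}
$\Thetab=\Sigmab^{-1}$, and it often has few edges. Estimators such as the
graphical lasso \cite{FHT} exploit this sparsity. Their input, however, is the
empirical covariance $\widehat\Sigmab=\frac1n\sum_{i=1}^n\xbf_i\xbf_i^\top$ of
the samples $\xbf_1,\dots,\xbf_n\in\R^d$, which has $d^2$ entries.

\subsection{Compressive learning of graphical models}

Vayer, Lasalle, Gribonval and Gon\c{c}alves \cite{VLGG} proposed to keep only a
\emph{sketch} of the data, made of $m$ random linear measurements of
$\widehat\Sigmab$. Their main theorem says that a sketch of size
$m\gtrsim(d+2k)\log d$ allows stable recovery when the graph has at most $k$
edges and the spectrum of $\Thetab$ lies in an interval $[a,b]$. The implicit
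constant depends on $b/a$. Most of their proof is devoted to following covering
numbers through the map $\Thetab\mapsto\Thetab^{-1}$, and this is where the
spectrum intervenes. We address the following question.

\begin{obj*}
Can this theorem be proved by a short argument that needs no regularity estimate
on matrix inversion?
\end{obj*}

\subsection{Contributions}
\begin{enumerate}
\item We prove the main theorem of \cite{VLGG} in three short steps. The proof
relies on Cramer's rule, the inequalities of Jensen, H\"older and Markov, and
elementary properties of Gaussian vectors. It invokes no result from \cite{VLGG},
from algebraic geometry or from the theory of empirical processes.
\item At no extra cost, the constant becomes independent of $b/a$, and the
guarantee holds simultaneously for all positive definite precision matrices with
at most $k$ edges.
\end{enumerate}

\subsection{Organization}
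Section~\ref{sec:guarantees} gives a sufficient condition for the restricted
isometry property, states the main result (Theorem~\ref{thm:main}) and discusses
earlier work. Section~\ref{sec:ingredients} presents the two facts needed to
check this condition. Complete proofs are gathered in Appendix~\ref{sec:proofs}.

\subsection{Notations and definitions}
We keep the notation of \cite{VLGG}. Throughout, $d\geq2$ and $k\geq0$ are
integers.\footnote{The restriction $d\geq 2$ is implicit in \cite{VLGG}, whose
condition on $m$ is empty when $\log d=0$.} We write $S_d(\R)$ for the space of
symmetric $d\times d$ matrices, and $\Mbf\succ0$ when $\Mbf\in S_d(\R)$ is
positive definite. The number of nonzero entries of $\Mbf$ is $\|\Mbf\|_0$ and
its adjugate is $\adj(\Mbf)$. The Euclidean inner product of matrices or tensors
is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_\Fro$. The tensor
$\Mbf^{\otimes q}$ is the array of all ordered products of $q$ entries of $\Mbf$,
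so that
$\langle\Zbf^{\otimes q},\Mbf^{\otimes q}\rangle=\langle\Zbf,\Mbf\rangle^q$.

\section{Recovery guarantees}\label{sec:guarantees}

Let $\Lambda$ be either the Gaussian distribution
$\mathcal N(0,\frac1d\mathbf I_d)$ or the uniform distribution on the unit sphere
of $\R^d$. Given independent vectors $\abf_1,\dots,\abf_m\sim\Lambda$, the
sketching operator and the associated norm on $S_d(\R)$ are
\begin{equation}\label{eq:operator}
\Acal(\Mbf)=\frac1m\big(\abf_j^\top\Mbf\abf_j\big)_{1\leq j\leq m},
\qquad
\|\Mbf\|_\Lambda=\E_{\abf\sim\Lambda}|\abf^\top\Mbf\abf|=\E\|\Acal(\Mbf)\|_1 .
\end{equation}
The latter is indeed a norm, because a quadratic form that vanishes
$\Lambda$-almost everywhere is zero. The sketch of the data is
$\sbf=\Acal(\widehat\Sigmab)$.

\begin{remark}[Related works]
Rank-one projections, measured in the $\ell_1$ norm, were studied for low-rank
and other structured matrices in \cite{CZ,CCG}. In \cite{VLGG} and here, the
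structure is carried by the \emph{inverse} of the measured matrix.
\end{remark}

\subsection{Recipe for recovery guarantees}\label{sec:recipe}

For $0<a\leq b$, consider the model sets
\begin{equation}
\Sfrak_k=\{\Thetab^{-1}:\ \Thetab\succ0,\ \|\Thetab\|_0\leq d+2k\},
\qquad
\Sfrak_{k,a,b}=\{\Sigmab\in\Sfrak_k:\ \spec(\Sigmab^{-1})\subseteq[a,b]\}.
\end{equation}
The second is the model of \cite{VLGG}. We work directly with the first.

\begin{definition}[RIP]
The operator $\Acal$ has the restricted isometry property $\RIP_\delta$ on
$\Sfrak\subseteq S_d(\R)$ if, for all $\Sigmab_1,\Sigmab_2\in\Sfrak$,
\[
(1-\delta)\|\Sigmab_1-\Sigmab_2\|_\Lambda
\leq\|\Acal(\Sigmab_1-\Sigmab_2)\|_1
\leq(1+\delta)\|\Sigmab_1-\Sigmab_2\|_\Lambda .
\]
\end{definition}

By homogeneity, this means that $\big|\|\Acal(\Ubf)\|_1-1\big|\leq\delta$ for
every $\Ubf$ in the \emph{normalized secant set} \cite{PDG}
\begin{equation}
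S[\Sfrak]=\left\{\frac{\Sigmab_1-\Sigmab_2}{\|\Sigmab_1-\Sigmab_2\|_\Lambda}:\
\Sigmab_1,\Sigmab_2\in\Sfrak,\ \Sigmab_1\neq\Sigmab_2\right\}.
\end{equation}
The customary way to obtain such a bound is to approximate every point of this
set by a fine net. We ask only for a finite subset that detects the size of every
linear form up to a factor $2$.

\begin{definition}[Norming set]
A finite subset $Q$ of a nonempty compact set $T\subset S_d(\R)$ is a
\emph{norming set} of $T$ if
\begin{equation}\label{eq:norming}
\forall\,\Zbf\in S_d(\R),\qquad
\max_{\Ubf\in T}|\langle\Zbf,\Ubf\rangle|
\leq2\max_{\Ubf\in Q}|\langle\Zbf,\Ubf\rangle| .
\end{equation}
\end{definition}

Together with a moment bound, this is enough for the RIP (proof in
Appendix~\ref{proof:recipe}).

\begin{theorem}\label{thm:recipe}
Let $T$ be a compact subset of $\{\Ubf\in S_d(\R):\|\Ubf\|_\Lambda=1\}$ with a
norming set $Q$. Suppose that, for some $K\geq1$,
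\begin{equation}\label{eq:moment}
\forall\,\Ubf\in Q,\qquad \E_{\abf\sim\Lambda}\cosh(\abf^\top\Ubf\abf/K)\leq2 .
\end{equation}
Then, for every $\delta\in(0,1)$,
\[
\Pbb\Big(\max_{\Ubf\in T}\big|\|\Acal(\Ubf)\|_1-1\big|>\delta\Big)
\leq4|Q|\exp\Big(-\frac{m\delta^2}{64K^2}\Big).
\]
\end{theorem}

\subsection{Main theoretical result}

Section~\ref{sec:ingredients} provides $Q$ and $K$ when $T$ is the closure of
$S[\Sfrak_k]$. This leads to the following result (proof in
Appendix~\ref{proof:main}).

\begin{theorem}\label{thm:main}
Let $\Acal$ be the operator \eqref{eq:operator}, with $\Lambda$ Gaussian or
uniform, and let $\delta,\rho\in(0,1)$. Assume that
\begin{equation}\label{eq:m}
m\geq\frac{C_0}{\delta^2}\Big((d+2k)\log d+\log\frac1\rho\Big),
\qquad C_0=5\cdot10^6 .
\end{equation}
Then, with probability at least $1-\rho$, $\Acal$ satisfies $\RIP_\delta$ on
$\Sfrak_k$. On this event, for every $\Sfrak\subseteq\Sfrak_k$, every
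$\Sigmab\in\Sfrak$ and every $\widehat\Sigmab\in S_d(\R)$, any minimizer
$\Sigmab^\star$ of $\Mbf\mapsto\|\Acal(\Mbf)-\Acal(\widehat\Sigmab)\|_1$ over
$\Sfrak$ satisfies
\begin{equation}\label{eq:decoder}
\|\Sigmab^\star-\Sigmab\|_\Lambda
\leq\frac2{1-\delta}\|\Acal(\widehat\Sigmab)-\Acal(\Sigmab)\|_1 .
\end{equation}
\end{theorem}

The main theorem of \cite[Section 2.2]{VLGG} asserts the RIP and
\eqref{eq:decoder} for $\Sfrak=\Sfrak_{k,a,b}$, under the condition
$m\geq C(\delta,\rho,b/a)\,(d+2k)\log d$. Since $(d+2k)\log d\geq1$, it follows
from Theorem~\ref{thm:main} with
\[
C=C_0\,\delta^{-2}\log(e/\rho),
\]
whatever the values of $a$ and $b$. Minimizers exist in this case, as
$\Sfrak_{k,a,b}$ is compact. The model with bounded condition number, which is
given a separate proof in \cite{VLGG}, is also a subset of $\Sfrak_k$ and is
therefore covered as well.

\begin{remark}[Error on the precision matrix]\label{rem:precision}
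Take $\Sfrak=\Sfrak_{k,a,b}$, $\Thetab=\Sigmab^{-1}$ and
$\Thetab^\star=(\Sigmab^\star)^{-1}$. As in \cite{VLGG}, one can write
$\Thetab^\star-\Thetab=\Thetab^\star(\Sigmab-\Sigmab^\star)\Thetab$. With
\eqref{eq:decoder} and Proposition~\ref{prop:moment} below, this gives
$\|\Thetab^\star-\Thetab\|_\Fro
\leq\frac{30\,b^2d}{1-\delta}\|\Acal(\widehat\Sigmab)-\Acal(\Sigmab)\|_1$.
\end{remark}

\subsection{Connection to prior works}

The only earlier proof that we know of is the one in \cite{VLGG}. It splits the
secant set into long and short chords and compares the short ones with tangent
vectors, using four regularity estimates on the inverse. It then combines the
resulting covering numbers with Bernstein's inequality, a two-sided comparison of
$\|\cdot\|_\Lambda$ with $\|\cdot\|_\Fro$, and a second net that bounds the
operator norm of $\Acal$. Our proof needs none of these steps.

Norming sets are classical in approximation theory, and the device by which we
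select one is not new. It consists in maximizing a determinant (Fekete points)
after raising to a high power. We take it from Altschuler and Parrilo
\cite[Proposition 4.4]{AP}, who apply it to algebraic varieties and credit Bloom,
Bos, Calvi and Levenberg \cite{BBCL}. Barvinok \cite{Bar} uses tensor powers in
the same way, with John's ellipsoid in place of the determinant.

The closest work in method is that of Zhang and Kileel \cite{ZK}, who use norming
sets to sketch varieties and images of polynomial maps. Their Theorem 2.7
concerns Euclidean norms, for which the distortion is a polynomial, and rests on
bounds for Hilbert functions and on B\'ezout's theorem. Here neither
$\|\Acal(\Ubf)\|_1$ nor $\|\Ubf\|_\Lambda$ is a polynomial. We first pass to a
linear form by symmetrization and contraction, two standard tools
\cite[Lemma 6.3 and Theorem 4.12]{LT} that have already been applied to rank-one
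projections, for instance in \cite{BL}. We reprove the special cases that we use.
What this paper adds is the combination of these ideas, and the observation that
Cramer's formula reduces the algebra for sparse inverses to counting monomials.

\subsection{Practical limitations of Theorem~\ref{thm:main}}

Like its predecessor, Theorem~\ref{thm:main} is an information-theoretic
statement, and it does not provide an efficient way of computing $\Sigmab^\star$.
We have not tried to optimize $C_0$. Note also that the spectrum, although absent
from the sketch size, still enters the error bound of
Remark~\ref{rem:precision}.

\section{Norming sets and moment bounds for Theorem~\ref{thm:main}}
\label{sec:ingredients}

Theorem~\ref{thm:recipe} has a deterministic hypothesis and a probabilistic one.
We treat them in this order.

\subsection{Controlling norming sets}

From now on, $T_k$ denotes the closure of $S[\Sfrak_k]$. It is a compact subset
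of the unit sphere of $\|\cdot\|_\Lambda$, and it is nonempty because
$\mathbf I_d$ and $2\mathbf I_d$ belong to $\Sfrak_k$.

\begin{proposition}\label{prop:norming}
The set $T_k$ has a norming set with at most $d^{20(d+2k)}$ elements.
\end{proposition}

\begin{proof}[Intuition of the proof]
Up to a scalar factor, $\Thetab_1^{-1}-\Thetab_2^{-1}$ is a polynomial in the few
nonzero entries of $\Thetab_1$ and $\Thetab_2$. Its $q$-th tensor powers thus
span a space whose dimension $N$ grows only polynomially with $q$. The scalar
factor may be huge, for a short chord or an ill-conditioned matrix, but it has no
effect on a span. A basis of maximal volume then gives \eqref{eq:norming} with
the factor $N^{1/q}$, which is at most $2$ for large $q$. The complete proof is
in Appendix~\ref{proof:norming}.
\end{proof}

\subsection{Application to rank-one projections}

It remains to check \eqref{eq:moment}, which concerns a single quadratic form
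(proof in Appendix~\ref{proof:moment}).

\begin{proposition}\label{prop:moment}
Let $\Lambda$ be Gaussian or uniform, and let $\Ubf\in S_d(\R)$ satisfy
$\|\Ubf\|_\Lambda=1$. Then
$\E_{\abf\sim\Lambda}\cosh(\abf^\top\Ubf\abf/60)\leq2$. Moreover,
$\|\Ubf\|_\Fro\leq15d$.
\end{proposition}

The second bound is a by-product and serves only in Remark~\ref{rem:precision}.
Estimates of this kind are classical. As in \cite{VLGG}, we use a fourth moment
and deduce the uniform case from the Gaussian one.

\section{Conclusion \& perspectives}

We have shown that of the order of $(d+2k)\log d$ rank-one projections stably
embed all covariance matrices whose inverse has at most $k$ edges, regardless of
their conditioning. Sparsity and inversion enter the proof only through a count
of monomials, so the same approach could be tried on other graphical models with
a rational parametrization. It would also be interesting to treat the structured
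projections proposed in \cite{VLGG}. Proposition~\ref{prop:norming} is
deterministic, but Theorem~\ref{thm:recipe} uses the independence of the vectors
$\abf_j$ and would have to be replaced.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:recipe}}\label{proof:recipe}

\begin{proof}
Consider the functions $X_j=\abf_j^\top\Ubf\abf_j$ and
$D=\sum_{j=1}^m(|X_j|-1)=m(\|\Acal(\Ubf)\|_1-1)$ of $\Ubf\in T$, and set
$\lambda=\delta/(32K^2)$.

\emph{Symmetrization.} Define $X_j'$ in the same way from an independent copy
$(\abf_j')_j$ of $(\abf_j)_j$, and let $\varepsilon_1,\dots,\varepsilon_m$ be
uniform random signs, independent of each other and of these vectors. For either
choice of $\pm$,
\begin{equation}\label{eq:sym}
\E\max_Te^{\pm\lambda D}
\leq\E\max_Te^{\pm\lambda\sum_j(|X_j|-|X_j'|)}
=\E\max_Te^{\lambda\sum_j\varepsilon_j(|X_j|-|X_j'|)}
\leq\E\max_Te^{2\lambda\sum_j\varepsilon_j|X_j|}.
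\end{equation}
The first step is Jensen's inequality, since $\E|X_j'|=1$. The second holds
because exchanging $\abf_j$ and $\abf_j'$ preserves the joint law. The third uses
$e^{x-y}\leq(e^{2x}+e^{-2y})/2$ and the symmetry of the signs.

\emph{Contraction.} Let $w>0$ and $x$ be continuous functions on $T$, and put
$A_\pm=\max_Twe^{\pm x}$. Then
\[
\max_Twe^{|x|}+\max_Twe^{-|x|}\leq\max(A_+,A_-)+\min(A_+,A_-)=A_++A_- .
\]
Condition on everything but $\varepsilon_j$ in the last term of \eqref{eq:sym},
and apply this inequality with $x=2\lambda X_j$ and $w$ the product of the other
$m-1$ exponential factors. It shows that replacing $|X_j|$ by $X_j$ does not
decrease the expectation. Doing so for $j=1,\dots,m$ in turn gives
\[
\E\max_Te^{\pm\lambda D}
\leq\E\max_{\Ubf\in T}e^{2\lambda\langle\Zbf,\Ubf\rangle},
\qquad\text{where }\Zbf=\sum_{j=1}^m\varepsilon_j\abf_j\abf_j^\top .
\]

\emph{Reduction to $Q$.} By \eqref{eq:norming}, the bound
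$e^{|x|}\leq e^x+e^{-x}$ and independence,
\[
\E\max_{\Ubf\in T}e^{2\lambda\langle\Zbf,\Ubf\rangle}
\leq\sum_{\Ubf\in Q}\E\,e^{4\lambda|\langle\Zbf,\Ubf\rangle|}
\leq2\sum_{\Ubf\in Q}\big(\E\cosh(4\lambda X_1)\big)^m .
\]
The power series of $\cosh$ shows that $\cosh(rx)-1\leq r^2(\cosh x-1)$ for
$0\leq r\leq1$. With $r=4\lambda K\leq1$ and \eqref{eq:moment}, we get
$\E\cosh(4\lambda X_1)\leq1+16K^2\lambda^2\leq e^{16K^2\lambda^2}$. Markov's
inequality, applied once for each sign, yields
\[
\Pbb\big(\max_T|D|>\delta m\big)
\leq4|Q|\,e^{16K^2\lambda^2m-\lambda\delta m}
=4|Q|\,e^{-m\delta^2/(64K^2)} .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:norming}}\label{proof:norming}

\begin{proof}
Set $p=\min(d+2k,d^2)$ and $q=d^8-1$. Let $V$ be the linear span of
$\{\Ubf^{\otimes q}:\Ubf\in T_k\}$, and let $N=\dim V\geq1$.

\emph{Counting monomials.} Fix two sets $I_1,I_2\subseteq\{1,\dots,d\}^2$ of size
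$p$. There are at most $d^{4p}$ choices. Let $\Thetab_1,\Thetab_2$ be matrices
supported in $I_1,I_2$ respectively, and regard their $2p$ entries as free
variables $\theta$, without imposing symmetry. Define
\[
\Pbf(\theta)=\det(\Thetab_2)\adj(\Thetab_1)-\det(\Thetab_1)\adj(\Thetab_2).
\]
A minor has degree at most one in each matrix entry, and the two matrices share
no variable. Hence the entries of $\Pbf$ have degree at most one in each
variable, and
\[
\Pbf(\theta)^{\otimes q}
=\sum_{\alpha\in\{0,\dots,q\}^{2p}}\theta^\alpha\,\Cbf_{I_1,I_2,\alpha}
\]
for some tensors $\Cbf_{I_1,I_2,\alpha}$ that do not depend on $\theta$. When
both matrices are invertible,
$\Pbf(\theta)=\det(\Thetab_1)\det(\Thetab_2)(\Thetab_1^{-1}-\Thetab_2^{-1})$.
Every $\Ubf\in S[\Sfrak_k]$ is therefore a scalar multiple of $\Pbf(\theta)$ for
some $I_1,I_2,\theta$, so $\Ubf^{\otimes q}$ lies in the span of all the tensors
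$\Cbf_{I_1,I_2,\alpha}$. This span is closed, so it contains $V$. Consequently,
\begin{equation}\label{eq:dim}
N\leq d^{4p}(q+1)^{2p}=d^{20p}\leq2^{20d^3}\leq2^q ,
\end{equation}
where we used $p\leq d^2$, $d\leq2^d$ and $d^8\geq32d^3$.

\emph{Choosing a basis.} Identify $V$ with $\R^N$. By compactness, there are
$\Ubf_1,\dots,\Ubf_N\in T_k$ that maximize
$|\det(\Ubf_1^{\otimes q},\dots,\Ubf_N^{\otimes q})|$, and the maximum is
positive by the definition of $V$. For $\Ubf\in T_k$ we can thus write
$\Ubf^{\otimes q}=\sum_ic_i\Ubf_i^{\otimes q}$. By Cramer's rule, $c_i$ is the
determinant with $\Ubf$ in place of $\Ubf_i$ divided by the maximal one, so
$|c_i|\leq1$. Taking the inner product with $\Zbf^{\otimes q}$ and using
\eqref{eq:dim}, we obtain, for every $\Zbf\in S_d(\R)$,
\[
|\langle\Zbf,\Ubf\rangle|^q
\leq\sum_{i=1}^N|\langle\Zbf,\Ubf_i\rangle|^q
\leq2^q\max_i|\langle\Zbf,\Ubf_i\rangle|^q .
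\]
Hence $\{\Ubf_1,\dots,\Ubf_N\}$ is a norming set of $T_k$, and
$N\leq d^{20p}\leq d^{20(d+2k)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moment}}\label{proof:moment}

\begin{proof}
Suppose first that $\abf$ is Gaussian. By rotation invariance,
$X=\abf^\top\Ubf\abf$ has the law of $\sum_i\mu_ig_i^2$, where the $\mu_i$ are
the eigenvalues of $\Ubf/d$ and the $g_i$ are independent standard normal
variables. Let $\tau=\sum_i\mu_i$ and $\sigma=(\E X^2)^{1/2}\geq1$, so that
$\sigma^2=\tau^2+2\sum_i\mu_i^2$. For $t=\pm1/(3\sigma)$ we have
$|2t\mu_i|\leq\sqrt2/3<1/2$. Since $-\log(1-x)\leq x+x^2$ for $|x|\leq1/2$,
\[
\E e^{tX}=\prod_i(1-2t\mu_i)^{-1/2}
\leq e^{t\tau+2t^2\sum_i\mu_i^2}\leq e^{t\tau+1/9}.
\]
Averaging over the two values of $t$ and using $|\tau|\leq\sigma$ gives
\begin{equation}\label{eq:cosh}
\E\cosh\big(X/(3\sigma)\big)\leq\cosh(1/3)\,e^{1/9}<6/5 .
\end{equation}
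As $\cosh x\geq1+x^4/24$, it follows that
$\E X^4\leq\frac{24}5(3\sigma)^4\leq400\sigma^4$. H\"older's inequality and
$\E|X|=1$ then give $\sigma^6\leq(\E|X|)^2\,\E X^4\leq400\sigma^4$, that is,
$\sigma\leq20$. The first claim now follows from \eqref{eq:cosh}, and the second
from $\|\Ubf\|_\Fro\leq d\sigma/\sqrt2$.

For the uniform case, write the Gaussian vector as $\abf=\|\abf\|_2\,\ubf$, where
$\ubf$ is uniform on the sphere and independent of $\|\abf\|_2$. Since
$\E\|\abf\|_2^2=1$, both distributions define the same norm $\|\cdot\|_\Lambda$,
and $\ubf^\top\Ubf\ubf=\E[X\mid\ubf]$. By Jensen's inequality,
$\E\cosh(\ubf^\top\Ubf\ubf/60)\leq\E\cosh(X/60)\leq2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
By Propositions~\ref{prop:norming} and~\ref{prop:moment},
Theorem~\ref{thm:recipe} applies to $T_k$ with $|Q|\leq d^{20(d+2k)}$ and $K=60$.
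Since $C_0\geq21\cdot64\cdot60^2$, condition \eqref{eq:m} implies that
$\RIP_\delta$ fails on $\Sfrak_k$ with probability at most
\[
4\,d^{20(d+2k)}\,d^{-21(d+2k)}\rho^{21}\leq4d^{-d}\rho\leq\rho .
\]
When $\RIP_\delta$ holds, \eqref{eq:decoder} follows by the usual argument. With
$\sbf=\Acal(\widehat\Sigmab)$, the triangle inequality and the minimality of
$\Sigmab^\star$ give
\[
(1-\delta)\|\Sigmab^\star-\Sigmab\|_\Lambda
\leq\|\Acal(\Sigmab^\star)-\sbf\|_1+\|\sbf-\Acal(\Sigmab)\|_1
\leq2\|\sbf-\Acal(\Sigmab)\|_1 .\qedhere
\]
\end{proof}

\end{document}
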